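# Learning to Bid on a Fixed Price Grid in Constrained First-Price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study auto-bidding in repeated first-price auctions whose price grid is fixed by the exchange. The bidder must learn the causal uplift of an impression and the highest competing bid (HoB), both linear in a shared context, under a budget or return-on-spend (RoS) constraint. Existing guarantees for this model use information from off the grid: they observe the unrounded HoB, or they explore with continuous bids. We determine the cost of learning when neither is possible. If the exchange reports the lowest winning bid on an even grid with $K\ge10$ steps, the minimax budget regret against the best grid policy is $\widetilde\Theta(\sqrt{dT}+K^{-1/3}T^{2/3})$, for horizon $T\ge d^2$ and dimension $d$. Thus seeing the result of every feasible bid does not by itself give $\sqrt T$ regret. If the exchange reports only wins and losses, regret and RoS violation of order $\widetilde O(d^{1/3}T^{2/3})$ are attainable on every grid. Budget regret $\Omega(T^{2/3})$ is then unavoidable on every even grid with $K\ge10$. Neither upper bound requires the HoB parameter to be identifiable.

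## 1. Introduction

Ad auctions often run on a price grid. In header bidding, for example, publishers sort bids into price buckets before comparing them. The seller chooses the buckets, and an auto-bidder cannot refine them as its campaign grows.

Hu, Wen, Yao, Zhang, and Zhou (2026) study an auto-bidder that learns causal uplift and competition together under a budget or RoS constraint. They model the HoB as a linear function of the context plus noise of unknown law, and they restrict bids to a finite grid. For sufficiently fine grids, they prove regret $\widetilde O(d\sqrt T)$ when the HoB is revealed and $\widetilde O(d\sqrt T+d^{2/3}T^{2/3})$ under win/loss feedback.

Both of their HoB estimators look between the grid points. The first regresses on the exact HoB, which has a continuous law and so is not a grid bid. The second submits bids drawn uniformly from $[0,1]$. This is harmless when the bidder may choose a very fine grid. We ask what happens otherwise: **how fast can one learn the best grid policy when both bids and reports stay on a given grid?**

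Without contexts the answer is routine. The lowest winning bid gives full information about all feasible bids, and win/loss feedback gives a finite-armed bandit. With contexts, each auction slides the grid along the noise distribution by an unknown amount. A few bids then probe an entire curve, while the shift that aligns different auctions may be impossible to recover.

**Our Contributions.** We give three results.

- **A rate that depends on the bucket width.** When the lowest winning bid is reported, we obtain budget regret $\widetilde O(\sqrt{dT}+h^{1/3}T^{2/3})$ on any grid with largest gap $h$. The estimator chains short, low-variance CDF increments from different auctions.
- **Win/loss learning on every grid.** We obtain regret and RoS violation $\widetilde O(d^{1/3}T^{2/3})$, with no dependence on the number or placement of bids. The bidder follows a consensus of candidate models and tests it at a few randomly favored win-probability levels.
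- **Lower bounds for all even grids with at least ten steps.** The first budget rate is optimal in $T$, $K$ and $d$, up to logarithms. The second is optimal in $T$ and $K$. Finer grids offer more bids to compete with, yet they make learning from reports easier.

### 1.1 Related Work

**Learning Auction Competition:** Badanidiyuru et al. (2023) study linear HoBs, and Cesa-Bianchi et al. (2024) compare levels of auction transparency without contexts. In the parallel pricing model with unknown noise, Tullii et al. (2024) and Xu and Wang (2026) obtain $\widetilde O(T^{2/3})$ regret. Both estimate the shift from continuous uniform prices. Xu and Wang (2022) avoid estimating it, at rate $T^{3/4}$. The general reduction of Foster and Rakhlin (2020) respects a grid, but gives about $\sqrt K\,T^{2/3}$ here. Cube-root rates under interval censoring are classical (Groeneboom and Wellner 1992). We know of no earlier regret bound for rounded HoB reports in the linear model. Our win/loss lower bound adapts Kleinberg and Leighton (2003) and Auer et al. (2002).

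**Bidding with Constraints:** Dual pacing is standard (Balseiro and Gur 2019, Castiglioni et al. 2022). Deng et al. (2025) and Vijayan et al. (2025) treat RoS constraints with observable values. Our win/loss analysis does not allow an adaptively changing shadow price, so we pace with a small number of fixed prices.

**Causal Value Learning:** The uplift model is due to Wen, Han, and Zhou (2025), and its constrained form to Hu et al. (2026), the closest work to ours. Our value estimator combines action centering (Greenewald et al. 2017), inverse-gap exploration (Abe and Long 1999), and the ghost-ad idea of keeping only auctions whose exposure the experiment decides (Johnson et al. 2017).

### 1.2 Roadmap

Section 2 gives the model. Section 3 treats HoB estimation, and Section 4 builds the bidding algorithms. Section 5 states the guarantees, and Section 6 concludes. The Electronic Companion contains all proofs.

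## 2. Problem Formulation

*Notation.* We assume $d\le T$ and $T\ge2$. Constants $C$ may depend on the parameters $L,\beta,\kappa$ below, but never on the grid. The notation $\widetilde O$ hides such constants and powers of $\log T$. We set $\ell=C_0\log T$ for a sufficiently large constant $C_0$.

The grid $\mathcal B\subset[0,1]$ has $K+1$ points, including $0$ and $1$. Its *mesh* $h$ is its largest gap. The *even grid* is $\{0,1/K,\dots,1\}$.

In round $t$ the bidder sees $x_t\in\mathbb R^d$ and bids $b_t\in\mathcal B$. Let $o_t(b)=\mathbf 1\{b\ge m_t\}$ and $o_t=o_t(b_t)$. The bidder pays $o_tb_t$ and observes the outcome $y_t=v_{t,o_t}$. We keep the model of Hu et al. (2026).

**Assumption 1 (Jointly linear model).** The tuples $(x_t,m_t,v_{t,0},v_{t,1})$ are i.i.d., with $\|x_t\|_2\le1$ and $m_t,v_{t,0},v_{t,1}\in[0,1]$. For unknown $\theta_*,\phi_*$ in the unit ball,
$$v_t:=\mathbb E[v_{t,1}-v_{t,0}\mid x_t]=\theta_*^\top x_t\in[0,1],\qquad m_t=\phi_*^\top x_t+\xi_t,$$
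where $\xi_t$ is centered and independent of $x_t$.

**Assumption 2 (Unconfoundedness).** Given $x_t$, the pair $(v_{t,0},v_{t,1})$ is independent of $m_t$.

**Assumption 3 (Lipschitz noise).** The unknown CDF $G$ of $\xi_t$ is $L$-Lipschitz for a known $L\ge1$.

Write $F(x,b)=G(b-\phi_*^\top x)$ and $F_t=F(x_t,\cdot)$. Then $F_t(0)=0$ and $F_t(1)=1$.

*Feedback.* Under **rounded feedback** the bidder sees $\bar m_t=\min\{b\in\mathcal B:b\ge m_t\}$, which reveals $o_t(b)$ for every $b\in\mathcal B$. This is the lowest winning bid when rivals' bids are rounded down and ties are lost. Under **binary feedback** the bidder learns about $m_t$ only through $o_t$.

Neither mode need identify $\phi_*$. If $G$ is flat near all thresholds $b-\phi_*^\top x$ that occur, small changes of $\phi_*$ change no observation.

*Budget benchmark and regret.* The hard budget is $B=\beta T$, with $\beta\in(0,1]$. A stationary policy maps contexts to distributions on $\mathcal B$. Let $\mathrm{OPT}^{\rm bgt}$ be the largest value of $\mathbb E[o_t(v_t-b_t)]$ over stationary policies with $\mathbb E[o_tb_t]\le\beta$. Then
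$$\mathrm{Regret}^{\rm bgt}_T=T\,\mathrm{OPT}^{\rm bgt}-\mathbb E\sum_t o_t(v_t-b_t).$$

*RoS benchmark and violation.* For a target $\kappa>0$, let $\mathrm{OPT}^{\rm ros}$ be the largest value of $\mathbb E[o_tv_t]$ over stationary policies with $\mathbb E[o_t(v_t-\kappa b_t)]\ge0$. Then
$$\mathrm{Regret}^{\rm ros}_T=T\,\mathrm{OPT}^{\rm ros}-\mathbb E\sum_t o_tv_t,\qquad \mathrm{Viol}_T=\Big[-\mathbb E\sum_t o_t(v_t-\kappa b_t)\Big]_+ .$$

**Assumption 4 (Slater condition, RoS only).** Some stationary policy has $\mathbb E[o_t(v_t-\kappa b_t)]\ge\delta_S>0$.

## 3. Learning Auction Competition on a Grid

### 3.1 Rounded Feedback

The increment $o_t(b)-o_t(b')$ has variance at most $L|b-b'|$, so short increments are cheap to estimate. Long increments are noisier, so we start them only from a small set of shared *hubs*, where many auctions can be pooled. The hierarchy of hubs resembles a skip list (Pugh 1990).

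Fix a candidate $\phi$ in the unit ball, $n$ observed auctions, and a query context $x_{n+1}$. Put
$$\varepsilon=\max\{(h/n)^{1/3},n^{-1/2}\},\qquad c_i(b)=\lfloor (b-\phi^\top x_i)/\varepsilon\rfloor .$$
We call $c_i(b)$ the *cell* of the pair $(i,b)$. The number $N$ of possible cells lies between $1/\varepsilon$ and $5/\varepsilon$. Let $w_k=2^k(h+\varepsilon)$, and let $k^*$ be the least $k\ge1$ with $w_k\ge1$.

*Hubs.* For $1\le k\le k^*$, let $H_k$ be the lexicographically first smallest set of cells that meets
$$\{c_i(b'):b'\in\mathcal B\cap[b-w_k,b]\}\quad\text{for all } i\le n+1 \text{ and all } b\in\mathcal B \text{ with } b>w_k.\tag{1}$$
Let $\mathrm{pa}_k(i,b)$ be the largest grid bid $b'\le b$ such that $b'=0$ or $c_i(b')\in H_k$. Then $b-\mathrm{pa}_k(i,b)\le w_k$, and $\mathrm{pa}_{k^*}\equiv0$.

*Recursion.* We define estimates $f_k(i,b)$ and radii $r_k(i,b)$. At every level, both are zero when $b=0$. For $b>0$ they depend only on the cell $c_i(b)$, and are defined for $k=k^*-1,\dots,0$ in turn.

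A *bundle* for a cell is a nonempty set $A$ of pairs in that cell with distinct indices $i$. With $b'=\mathrm{pa}_{k+1}(i,b)$, the cell's radius is
$$r_k=\min_A\Big\{\frac1{|A|}\sum_{(i,b)\in A}r_{k+1}(i,b')+3L\varepsilon+\sqrt{\frac{2Lw_{k+1}\ell}{|A|}}+\frac{2\ell}{|A|}\Big\}.\tag{2}$$
Its estimate uses a minimizing bundle, chosen from the contexts alone:
$$f_k=\frac1{|A|}\sum_{(i,b)\in A}\big[o_i(b)-o_i(b')+f_{k+1}(i,b')\big].$$
The unobserved increment for $i=n+1$ is replaced by zero. We obtain $f_\phi(x_{n+1},\cdot)$ by clipping $f_0(n+1,\cdot)$ to $[0,1]$ and taking running maxima.

Finally, we use $n$ further auctions to select $\phi$ from a net by minimum distance (Yatracos 1985, Devroye and Lugosi 2001). Section EC.1.1 specifies this step.

**Lemma 3.1 (Estimation from rounded reports).** *From $2n\le T$ auctions, this procedure returns a function $\widehat F$, valued in $[0,1]$ and nondecreasing in $b$, such that for a fresh context $x$,*
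$$\mathbb E\max_{b\in\mathcal B}|\widehat F(x,b)-F(x,b)|\le C\ell^3\Big((h/n)^{1/3}+\sqrt{d/n}\Big).$$

### 3.2 Binary Feedback

Here we keep a weighted population of candidate shifts, each with its own confidence band. Put $\varepsilon=(d/T)^{1/3}$. Let $\Phi$ be an $\varepsilon/(4L)$-net of the unit ball with $\log|\Phi|\le Cd\ell$. Candidate $\phi$ assigns $(x,b)$ to the cell
$$c_\phi(x,b)=\lfloor 4L(b-\phi^\top x)/\varepsilon\rfloor.$$
There are $N\le C/\varepsilon$ cells. Let $\mathcal G$ be the set of maps from cells to multiples of $\varepsilon/2$ in $[0,1]$. The *scales* are $\mathcal D=\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}\cap(0,1]$. The *levels* of scale $\Delta$ are $j=0,\dots,\lceil1/\Delta\rceil$.

Time is divided into epochs. Each epoch has a fixed distribution $p$ on $\Phi$, initially uniform. The bidder labels some rounds *regular* before seeing their results. All counts and wealths below restart with each epoch.

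*Bands.* For a candidate $\phi$ and bid $b$, consider the earlier regular rounds of the epoch whose context and bid fell in the cell $c_\phi(x_t,b)$. Let $n$ be their number and $\bar o$ their win rate, with $\bar o=0$ if $n=0$. Set
$$[\underline F_{t,\phi}(b),\overline F_{t,\phi}(b)]=\Big[\bar o-\varepsilon-\sqrt{\tfrac{\ell}{n+1}},\ \bar o+\varepsilon+\sqrt{\tfrac{\ell}{n+1}}\Big]\cap[0,1].$$
The *consensus band* has endpoints
$$\overline F_t(b)=\min\{z:p(\overline F_{t,\phi}(b)\le z)\ge\tfrac13\},$$
$$\underline F_t(b)=\min\Big\{\overline F_t(b),\ \max\{z:p(\underline F_{t,\phi}(b)\ge z)\ge\tfrac13\}\Big\}.$$

*Tests.* We test the bands by betting (see Ramdas et al. 2023). In every round, each candidate $\psi$ bets against each candidate $\phi$. With $c=c_\psi(x_t,b_t)$, there are two kinds of strategy.

- A *downward* strategy $g\in\mathcal G$ stakes $s=(\underline F_{t,\phi}(b_t)-g(c)-\varepsilon)_+$ and gains $s(\underline F_{t,\phi}(b_t)-o_t)-s^2/4$.
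- An *upward* strategy $(\Delta,j,k)$, where $k$ is a cell, stakes $s=\Delta\,\mathbf 1\{c\ge k,\ \overline F_{t,\phi}(b_t)\le j\Delta\}$ and gains $s(o_t-\overline F_{t,\phi}(b_t))-s^2/4$.

Let $\nu$ spread mass $1/2$ uniformly over each kind. The wealth $W(\phi,\psi)$ is the $\nu$-average of $\exp(\text{total gain})$. Candidate $\phi$ counts as *rejected* whenever $\sum_\psi p(\psi)W(\phi,\psi)\ge e^\ell$.

*Reweighting.* The epoch ends as soon as the rejected candidates have mass at least $1/6$. Its *body* consists of all its rounds except the one, if any, that triggers this end. Let $A$ be the set of unrejected candidates after the body, so $p(A)>5/6$. Using the wealths at that time, define
$$P(\psi)=1+\tfrac1{12}e^{-\ell}\sum_{\phi\in A}p(\phi)W(\phi,\psi).$$
The next distribution is proportional to $p(\psi)P(\psi)$ on the candidates unrejected at the end. If these have no mass, it is reset to uniform.

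**Lemma 3.2 (Consensus band).** *For any bidding and labeling rule, with probability at least $1-1/T$ there are numbers $P_e\ge1$, one per epoch, such that:*

(a) *The number of epochs satisfies $n_{\rm ep}+\sum_e\log P_e\le Cd\ell$.*

(b) *Over the body of epoch $e$, $\ \sum_t(\underline F_t(b_t)-F_t(b_t)-2\varepsilon)_+^2\le C(\ell/\varepsilon+\log P_e)$.*

(c) *For each $(\Delta,j)$, at most $C(\ell+\log P_e)/\Delta^2$ rounds of that body have both $\overline F_t(b_t)\le j\Delta$ and $F_t(b_t)\ge(j+3)\Delta$.*

(d) *Over all regular rounds, $\ \sum_t(\overline F_t-\underline F_t)(b_t)\le C\big(\varepsilon T+\sqrt{\ell\, n_{\rm ep}T/\varepsilon}\big)$.*

Part (c) does not pay the entropy $\ell/\varepsilon$ of the whole CDF. By monotonicity, a claim about one level involves only one threshold.

## 4. Learning for Constrained Auto-Bidding

We first build learners for a fixed shadow price $\rho\ge0$. Their *fixed-price regret* is
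$$\mathbb E\sum_{t=1}^T\Big[\max_{b\in\mathcal B}F_t(b)(v_t-\rho b)-F_t(b_t)(v_t-\rho b_t)\Big].$$

### 4.1 Learning Uplift from Pivotal Auctions

We use the forecaster of Vovk (2001) and Azoury and Warmuth (2001). On any sequence of at most $T$ examples $(x,Z)$ with $\|x\|_2\le1$ and $|Z|\le2$, its squared loss exceeds that of any $\theta$ in the unit ball by at most $1+4d\log(1+T)$.

Suppose each supplied $Z$ has mean $\theta_*^\top x$, given the past, $x$, and the decision to supply it. Then the predictions $\widehat v_t$, clipped to $[0,1]$, satisfy
$$\mathbb E\sum_{t\ \rm supplied}(\widehat v_t-v_t)^2\le Cd\ell .\tag{3}$$

**Algorithm 1 (Rounded feedback, fixed price).** Set $\gamma=\sqrt{d/T}$. In each round:

1. Compute $\widehat F$ from past auctions by Lemma 3.1, using $\widehat F=0$ in the first two rounds. Let $b_t(z)$ be the largest maximizer of $\widehat F(x_t,b)(z-\rho b)$ over $\mathcal B$.
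2. Draw $U_t$ uniformly from $(0,1)$ and a fair sign $\sigma_t$. Put $a_t=\min\{1,\gamma/U_t\}$ and bid $b_t(\widehat v_t+\sigma_ta_t)$.
3. Call the round *pivotal* if $b_t(\widehat v_t-a_t)<\bar m_t\le b_t(\widehat v_t+a_t)$. In that case supply $(x_t,2\sigma_ty_t)$ to the forecaster.

In a pivotal round the sign alone decides exposure, so no estimated propensity enters the regression.

**Lemma 4.1.** *Algorithm 1 has fixed-price regret at most $C(1+\rho)\ell^3(\sqrt{dT}+h^{1/3}T^{2/3})$.*

### 4.2 Focused Audits under Binary Feedback

In this subsection $v_t\in[0,1]$ is a known, not necessarily linear, function of $x_t$. Put $\omega_t(b)=v_t-\rho b$. We consider only grid bids with $\omega_t(b)\ge0$, which include $0$ and an optimal bid.

The consensus may underrate a bid that it never plays, so the bidder must audit other bids. Spreading audits evenly would leave too little evidence at any one level for Lemma 3.2(c) to help. We therefore favor a few random levels for a whole epoch. This device is related to precision sampling (Andoni et al. 2011).

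**Algorithm 2 (Binary feedback, fixed price).** At the start of each epoch and for each scale $\Delta$, draw a list of $\lceil n_\Delta\ell\rceil$ independent uniform levels, where $n_\Delta\le3/\Delta$ is the number of levels. In each round:

1. Let $b_t^{\rm g}$ maximize $\omega_t(b)\big(2\overline F_t(b)-\underline F_t(b)\big)$, and let $V_t$ be the maximum.
2. Define the *probe* $b_{t,\Delta,j}$, if it exists, as the largest bid with
$$\overline F_t(b)\le j\Delta\quad\text{and}\quad \omega_t(b)\underline F_t(b)\ge V_t-16\Delta .\tag{4}$$
3. Make the round an audit at scale $\Delta$ with probability $\varepsilon/(4\Delta)$, for each $\Delta\in\mathcal D$. With the remaining probability, at least $1/2$, label it regular and bid $b_t^{\rm g}$.
4. In an audit, choose the $i$th entry $j$ of that scale's list with probability proportional to $1/i$. Bid $b_{t,\Delta,j}$ if it exists, and $b_t^{\rm g}$ otherwise.

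**Lemma 4.2.** *With known values, Algorithm 2 has fixed-price regret at most $C\ell^5d^{1/3}T^{2/3}$.*

### 4.3 Pacing with Few Shadow Prices

Lemma 4.2 needs the probes to be independent of the lists. A shadow price that reacts to audit spending would destroy this independence. We instead run a separate learner for each price and make sure that few prices are used.

Let the reward $R_t$ and the slack $S_t$ be fixed bounded functions of the auction and the bid, with $S_t$ observed and $|S_t|\le\bar S$. Define
$$D(\lambda)=\mathbb E\max_{b\in\mathcal B}\mathbb E[R_t+\lambda S_t\mid x_t,b_t=b],\qquad D^*=\min_{0\le\lambda\le\Lambda}D(\lambda).$$
Suppose that for each $\lambda\in[0,\Lambda]$ we have a learner whose expected $T$-round regret for the objective $R+\lambda S$ is at most $\Gamma$, where $\Gamma\ge2\Lambda\bar S\sqrt T$.

**Algorithm 3 (Pacing).** Maintain a partition of $[0,\Lambda]$, initially a single interval. Each interval has an account starting at zero and a fresh learner for its midpoint. Set $\mu_1=0$. In each round:

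1. Let the learner of the interval containing $\mu_t$ bid and receive the feedback. Write $\lambda_t$ for the midpoint.
2. Add $(\lambda_t-\mu_t)S_t$ to the interval's account. If the account reaches $12\Gamma$, replace the interval by its two halves.
3. Set $\mu_{t+1}=\Pi_{[0,\Lambda]}\big(\mu_t-\Lambda S_t/(\bar S\sqrt T)\big)$.

**Lemma 4.3.** *For every stopping time $\tau\le T$,*
$$\mathbb E\min_{0\le\lambda\le\Lambda}\sum_{t\le\tau}(R_t+\lambda S_t)\ge D^*\,\mathbb E\tau-C\Gamma\ell .$$

## 5. Regret Guarantees and Lower Bounds

### 5.1 Regret under Rounded Feedback

**Theorem 5.1.** *Under Assumptions 1–3 and rounded feedback, for every grid of mesh $h$ there is a budget-feasible algorithm with*
$$\mathrm{Regret}^{\rm bgt}_T=\widetilde O\big(\sqrt{dT}+h^{1/3}T^{2/3}\big).$$

*Proof sketch.* Level $k$ of the estimator has about $2^{-k}/\varepsilon$ hubs and increments of variance about $2^kh$. The two factors cancel, so every level contributes error about $\varepsilon+\sqrt{h/(\varepsilon n)}$. Pivotal regression adds $\sqrt{dT}$ to the regret, and pacing costs a logarithmic factor.

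### 5.2 Regret and Violation under Binary Feedback

**Theorem 5.2.** *Under Assumptions 1–3 and binary feedback, for every grid there is a budget-feasible algorithm with $\mathrm{Regret}^{\rm bgt}_T=\widetilde O(d^{1/3}T^{2/3})$. If Assumption 4 holds and $\Lambda\ge\max\{1,2/\delta_S\}$ is given, there is an algorithm with*
$$\mathrm{Regret}^{\rm ros}_T=\widetilde O(\Lambda d^{1/3}T^{2/3}),\qquad \mathrm{Viol}_T=\widetilde O(d^{1/3}T^{2/3}).$$

*Proof sketch.* An initial experiment estimates the uplift. Whenever the consensus substantially underrates the best attainable reward, some probe wins more often than predicted. Focusing limits the resulting loss to $\widetilde O(\varepsilon^{-2})$ per epoch on average, over $\widetilde O(d)$ epochs. Audits cost $\widetilde O(\varepsilon T)$, and $\varepsilon=(d/T)^{1/3}$ balances the two.

### 5.3 Lower Bounds

**Theorem 5.3.** *Let $L\ge11$, $B=T$, $d\ge2$ and $T\ge\max\{d^2,8000\}$. On the even grid with any $K\ge10$, every algorithm has worst-case budget regret*
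$$\Omega\big(\sqrt{dT}+K^{-1/3}T^{2/3}\big)\ \text{ under rounded feedback},\qquad \Omega(T^{2/3})\ \text{ under binary feedback}.$$
*The constants are absolute.*

*Proof sketch.* Contexts whose shifts differ by a fraction of a bucket see disjoint sets of thresholds. We hide an independent decision problem in each set.

**Corollary 5.4 (Minimax rates).** *In the setting of Theorem 5.3, the minimax regret under rounded feedback is $\widetilde\Theta(\sqrt{dT}+K^{-1/3}T^{2/3})$. For fixed $d$ it is $\widetilde\Theta(T^{2/3})$ under binary feedback, uniformly in $K$.*

## 6. Conclusion

On a fixed grid, the two rates of Hu et al. (2026) become the ends of a continuum. In fixed dimension, reporting the lowest winning bid reduces worst-case regret by a factor of $\min\{K^{1/3},T^{1/6}\}$, up to logarithms. An exchange needs about $\sqrt T$ buckets for such reports to deliver their full benefit.

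Several questions remain open. Our algorithms enumerate a net and take time exponential in $d$. We have not shown that the factor $d^{1/3}$ in Theorem 5.2 is necessary. The lower bounds concern the budget problem on even grids, and for RoS under rounded feedback we have only the bound inherited from Theorem 5.2.

## References

- Abe, Long (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.
- Andoni, Krauthgamer, Onak (2011). Streaming algorithms via precision sampling. *FOCS*.
- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Azoury, Warmuth (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*.
- Badanidiyuru, Feng, Guruganesh (2023). Learning to bid in contextual first price auctions. *WWW*.
- Balseiro, Gur (2019). Learning in repeated auctions with budgets. *Management Science*.
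- Castiglioni, Celli, Marchesi, Romano, Gatti (2022). A unifying framework for online optimization with long-term constraints. *NeurIPS*.
- Cesa-Bianchi, Cesari, Colomboni, Fusco, Leonardi (2024). The role of transparency in repeated first-price auctions with unknown valuations. *STOC*.
- Deng, Li, Tang, Zhang (2025). No-regret online autobidding algorithms in first-price auctions. arXiv:2510.16869.
- Devroye, Lugosi (2001). *Combinatorial Methods in Density Estimation*.
- Foster, Rakhlin (2020). Beyond UCB. *ICML*.
- Greenewald, Tewari, Murphy, Klasnja (2017). Action centered contextual bandits. *NeurIPS*.
- Groeneboom, Wellner (1992). *Information Bounds and Nonparametric Maximum Likelihood Estimation*.
- Hu, Wen, Yao, Zhang, Zhou (2026). Learning to bid with unknown private values in budget-constrained first-price auctions. arXiv:2605.09448.
- Johnson, Lewis, Nubbemeyer (2017). Ghost ads. *J. Marketing Research*.
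- Kleinberg, Leighton (2003). The value of knowing a demand curve. *FOCS*.
- Pugh (1990). Skip lists. *Comm. ACM*.
- Ramdas, Grünwald, Vovk, Shafer (2023). Game-theoretic statistics and safe anytime-valid inference. *Statistical Science*.
- Tullii, Gaucher, Merlis, Perchet (2024). Improved algorithms for contextual dynamic pricing. arXiv:2406.11316.
- Vijayan et al. (2025). Online bidding under RoS constraints without knowing the value. arXiv:2503.03195.
- Vovk (2001). Competitive on-line statistics. *Int. Stat. Review*.
- Wen, Han, Zhou (2025). Joint value estimation and bidding in repeated first-price auctions. arXiv:2502.17292.
- Xu, Wang (2022). Towards agnostic feature-based dynamic pricing. arXiv:2201.11341.
- Xu, Wang (2026). Optimal contextual pricing under agnostic non-Lipschitz demand. arXiv:2605.05609.
- Yatracos (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*

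# Electronic Companion

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $e^\ell$ with probability at most $e^{-\ell}$. Union bounds at this confidence level range over polynomially many events in $T$. For large $C_0$, their total failure probability is at most $1/T$.

## EC.1 Estimation Results

### EC.1.1 Proof of Lemma 3.1

*Number of hubs.* Start from a bid $b>w_k$ and repeatedly move to the largest grid bid that is at least $\varepsilon$ lower. Each move changes the cell and has length at most $h+\varepsilon$. Hence every set in (1) contains at least $2^k$ cells.

Each such set is determined by $i$ and its two extreme cells, so there are at most $(n+1)N^2<e^\ell$ of them. A sample of $\lceil N2^{-k}\ell\rceil$ uniform cells misses a given set with probability at most $e^{-\ell}$. Therefore $|H_k|\le N_k:=2N2^{-k}\ell$ for $1\le k<k^*$.

*The radii are valid.* Suppose $\|\phi-\phi_*\|_2\le\varepsilon$, and condition on the $n+1$ contexts. This fixes all bundles. Within a bundle used at level $k$, the true increments are independent Bernoulli variables with means at most $Lw_{k+1}$. By Bernstein's inequality, their average is within
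$$\sqrt{2Lw_{k+1}\ell/|A|}+\ell/|A|$$
of its mean, except with probability $2e^{-\ell}$. Replacing the query's increment by zero changes the average by at most $1/|A|$.

Two pairs in one cell have true thresholds within $3\varepsilon$, and so win probabilities within $3L\varepsilon$. Take a union bound over cells and levels. Downward induction on $k$ then gives
$$|f_k(i,b)-F(x_i,b)|\le r_k(i,b)\quad\text{for all } k<k^*,\ i,\ b$$
with probability at least $1-1/T$. No independence between levels is needed.

*The radii are small on average.* Let $b_i^0$ maximize $r_0(i,\cdot)$, and put $b_i^{k+1}=\mathrm{pa}_{k+1}(i,b_i^k)$. Group the pairs $(i,b_i^k)$ with $b_i^k>0$ by cell. Each group is a bundle, and there are at most $N_k$ groups, also for $k=0$.

Use each group in (2), multiply by its size, and sum. By Cauchy–Schwarz,
$$\sum_i r_k(i,b_i^k)\le\sum_i r_{k+1}(i,b_i^{k+1})+3L\varepsilon(n+1)+\sqrt{2Lw_{k+1}\ell N_k(n+1)}+2\ell N_k .$$
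The choice of $\varepsilon$ gives $N\le5n\varepsilon$ and
$$w_{k+1}N_k\le20\ell(1+h/\varepsilon)\le40\ell n\varepsilon^2.$$
Each level therefore adds at most $C\ell^2n\varepsilon$. Since $k^*\le C\ell$ and $b_i^{k^*}=0$,
$$\sum_{i\le n+1}\max_b r_0(i,b)\le C\ell^3n\varepsilon .$$

The radius of a cell is a symmetric function of the $n+1$ contexts. By exchangeability, $\mathbb E\max_b r_0(n+1,b)\le C\ell^3\varepsilon$. Clipping and running maxima do not increase the largest error. Writing $\|f\|=\mathbb E_x\max_b|f(x,b)|$, we have shown
$$\mathbb E\|f_\phi-F\|\le C\ell^3\varepsilon\quad\text{if }\|\phi-\phi_*\|_2\le\varepsilon.\tag{5}$$

*Selecting the shift.* Let $\mathcal F$ contain the functions $f_\phi$ for an $\varepsilon$-net of the unit ball, so $|\mathcal F|\le(3/\varepsilon)^d$. For $g,g'\in\mathcal F$, let $b(x)$ maximize $|g(x,b)-g'(x,b)|$, and let $\sigma(x)$ be the sign of that difference. Define
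$$\Psi_{g,g'}(f)=\mathbb E\big[\sigma(x)\big(f(x,b(x))-o(b(x))\big)\big].$$
Then $|\Psi_{g,g'}(f)|\le\|f-F\|$ and $\Psi_{g,g'}(g)-\Psi_{g,g'}(g')=\|g-g'\|$.

Rounded feedback reveals $o(b(x))$, so the second sample gives empirical versions $\widehat\Psi$. By Hoeffding's maximal inequality, their largest error $\zeta$ over $f,g,g'\in\mathcal F$ satisfies $\mathbb E\zeta\le C\sqrt{d\ell/n}$.

Let $\widehat F$ minimize $\max_{g,g'}|\widehat\Psi_{g,g'}(f)|$ over $f\in\mathcal F$. For any $f\in\mathcal F$,
$$\|\widehat F-f\|\le2\max_{g,g'}|\widehat\Psi_{g,g'}(f)|+2\zeta\le2\|f-F\|+4\zeta .$$
The triangle inequality and (5) finish the proof. ∎

### EC.1.2 Proof of Lemma 3.2

Let $\phi^\circ\in\Phi$ be nearest to $\phi_*$. Evaluate $G$ at the left end of each cell and round down to a multiple of $\varepsilon/2$. This gives a nondecreasing $g^\circ\in\mathcal G$ with
$$|F(x,b)-g^\circ(c_{\phi^\circ}(x,b))|\le\varepsilon.\tag{6}$$

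*The candidate $\phi^\circ$ survives.* Apply the Azuma–Hoeffding inequality to the first $n$ regular visits to a cell, for every epoch, cell and $n$. Together with (6), it shows that with high probability the bands of $\phi^\circ$ always contain $F_t$.

While they do, Hoeffding's lemma gives $\mathbb E\,e^{\rm gain}\le e^{s^2/8-s^2/4}\le1$ for every bet against $\phi^\circ$, conditionally on the past and the bid. So $\sum_\psi p(\psi)W(\phi^\circ,\psi)$, stopped before the first band failure, is a supermartingale. By Ville's inequality, with high probability $\phi^\circ$ is never rejected.

*Part (a).* Let $P_e=P(\phi^\circ)$ in epoch $e$. By the definition of $A$,
$$\sum_\psi p(\psi)(P(\psi)-1)\le1/12.$$
The normalizing constant in each reweighting is therefore at most $5/6+1/12=11/12$. Each reweighting multiplies $p(\phi^\circ)$ by at least $\frac{12}{11}P_e$. In the last epoch $p(\phi^\circ)P_e\le13/12$. Hence
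$$|\Phi|^{-1}(12/11)^{n_{\rm ep}-1}\prod_eP_e\le13/12,$$
which proves (a).

*Sound bets have small total stakes.* Call a strategy $\varsigma$ of the bettor $\phi^\circ$ *sound* if each gain has conditional mean at least $s^2-s^2/4$, against every $\phi$. Let $Q_\phi$ be its sum of squared stakes against $\phi$, and $X_\phi$ its total gain.

By Hoeffding's lemma, $\sum_\phi p(\phi)e^{Q_\phi/2-X_\phi}$ is a supermartingale, because $\frac12+\frac14-1+\frac18<0$. With high probability it stays below $e^\ell$ for each of the $O(1/\varepsilon)$ sound strategies used below.

At the end of the body, the definition of $P$ gives $\sum_{\phi\in A}p(\phi)e^{X_\phi}\le12e^\ell P_e/\nu(\varsigma)$. By Cauchy–Schwarz,
$$\sum_{\phi\in A}p(\phi)e^{Q_\phi/4}\le\big(12e^{2\ell}P_e/\nu(\varsigma)\big)^{1/2}.$$
Jensen's inequality under $p(\cdot\mid A)$ yields
$$\sum_{\phi\in A}p(\phi)Q_\phi\le C\big(\ell+\log P_e+\log(1/\nu(\varsigma))\big).\tag{7}$$

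*Part (b).* By (6), the downward strategy $g^\circ$ is sound, and its stake is at least $(\underline F_{t,\phi}(b_t)-F_t(b_t)-2\varepsilon)_+$. In each round, candidates in $A$ of mass at least $1/3-1/6$ have $\underline F_{t,\phi}(b_t)\ge\underline F_t(b_t)$. Since $\log|\mathcal G|\le C\ell/\varepsilon$, (7) gives (b).

*Part (c).* Let $k$ be the first cell with $g^\circ(k)\ge(j+2)\Delta$. If there is none, then (6) shows that no round qualifies. Otherwise the upward strategy $(\Delta,j,k)$ is sound, because a positive stake implies
$$F_t(b_t)\ge(j+1)\Delta\ge\overline F_{t,\phi}(b_t)+\Delta.$$
In each round counted by (c), we have $c_{\phi^\circ}(x_t,b_t)\ge k$ by (6). The strategy then stakes $\Delta$ against candidates in $A$ of mass at least $1/6$. There are only polynomially many upward strategies, so (7) gives (c).

*Part (d).* If the consensus band at $b$ has positive width, candidates of mass at least $1/3$ have bands containing it. Thus its width is at most $3\sum_\phi p(\phi)(\overline F_{t,\phi}-\underline F_{t,\phi})(b)$.

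For each $\phi$, the widths over the regular rounds of an epoch of length $T_e$ sum to at most $2\varepsilon T_e+4\sqrt{\ell NT_e}$. Summing over epochs with Cauchy–Schwarz gives (d). ∎

## EC.2 Online-Learning Results

### EC.2.1 Proof of Lemma 4.1

Pivotality does not depend on $\sigma_t$. In a pivotal round, $2\sigma_ty_t$ equals $2v_{t,1}$ or $-2v_{t,0}$ with equal probability. By Assumption 2 its conditional mean is $v_t$, so (3) applies.

Condition on the past and $x_t$. Write $\widehat F=\widehat F(x_t,\cdot)$, $\delta=\max_b|\widehat F(b)-F_t(b)|$ and $e=|\widehat v_t-v_t|\le1$. Since $\widehat F$ is nondecreasing, so is $b_t(\cdot)$. Hence
$$q(a)=F_t(b_t(\widehat v_t+a))-F_t(b_t(\widehat v_t-a))$$
is nondecreasing in $a\ge0$. The probability of a pivotal round is $\mathbb E\,q(a_t)$.

By the optimality of $b_t(z)$ for the value $z$, the regret of bidding $b_t(z)$ is at most
$$2(1+\rho)\delta+|z-v_t|\,\big|\widehat F(b_t(v_t))-\widehat F(b_t(z))\big| .$$
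Take $z=\widehat v_t\pm a_t$. If $a_t\ge e$, the last term is at most $2a_t$. If $a_t<e$, it is at most $2e(q(e)+2\delta)$. The second case requires $e>\gamma$, and then $\Pr(a_t\ge e)=\gamma/e$ gives $q(e)\le(e/\gamma)\,\mathbb E\,q(a_t)$.

Since $\mathbb E\,a_t\le C\gamma\ell$, the expected regret of the round is at most
$$(6+2\rho)\delta+C\gamma\ell+\frac2\gamma\,e^2\Pr(\text{pivotal}).$$
Sum over rounds, using Lemma 3.1 for the first term and (3) for the last. ∎

### EC.2.2 Proof of Lemma 4.2

Let $b_t^*$ be an optimal bid and $V_t^*=\omega_t(b_t^*)F_t(b_t^*)$. Let $\Delta_t$ be the audit scale, with $\Delta_t=0$ in regular rounds. By the definition of $V_t$ and by (4), the regret of round $t$ is at most
$$(V_t^*-V_t)_++2(\overline F_t-\underline F_t)(b_t^{\rm g})+16\Delta_t+(\underline F_t-F_t)_+(b_t).\tag{8}$$
All four terms are bounded, so failure events contribute $O(1)$.

*The last three terms.* A round is regular with probability at least $1/2$, independently of $b_t^{\rm g}$ and its band. The second term is therefore controlled in expectation by Lemma 3.2(a,d). The third has mean $4\varepsilon|\mathcal D|$. The fourth is controlled by Lemma 3.2(a,b) and Cauchy–Schwarz, with at most $n_{\rm ep}$ rounds outside the bodies. Together they contribute at most
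$$C\ell\big(\varepsilon T+\sqrt{dT/\varepsilon}+d\big)\le C\ell\,d^{1/3}T^{2/3}.$$

*A deficit produces a hit.* Call $(\Delta,j)$ a *hit* in round $t$ if its probe exists and $F_t(b_{t,\Delta,j})\ge(j+3)\Delta$. The probe need not be played.

Suppose $V_t^*-V_t\ge4\varepsilon$, and evaluate all functions at $b_t^*$. From $V_t\ge\omega_t(2\overline F_t-\underline F_t)$ we get
$$F_t-\overline F_t>\overline F_t-\underline F_t\qquad\text{and}\qquad V_t^*-V_t\le F_t-\overline F_t .$$
Choose $\Delta\in\mathcal D$ with $4\Delta\le F_t-\overline F_t<8\Delta$, and let $j=\lceil\overline F_t/\Delta\rceil$. Then $F_t-\underline F_t<16\Delta$, so $b_t^*$ satisfies (4). Also $F_t(b_t^*)\ge(j+3)\Delta$. The probe is at least $b_t^*$, so $(\Delta,j)$ is a hit.

Let $Y_{\Delta j}$ count the hits of $(\Delta,j)$ in the body of an epoch. Over that body, we have shown
$$\sum_t\big[(V_t^*-V_t)_+-4\varepsilon\big]\le\sum_\Delta8\Delta\sum_jY_{\Delta j}.\tag{9}$$

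*Some level with many hits is audited often.* Let $q_{\Delta j}$ be the per-round probability of drawing $(\Delta,j)$, given the lists.

First consider a fixed nonnegative vector $(Y_j)$, with sorted entries $Y_{(1)}\ge Y_{(2)}\ge\cdots$. Some $k$ satisfies $kY_{(k)}\ge\sum_jY_j/(1+\log n_\Delta)$. Except with probability $e^{-\ell}$, one of the first $\lceil n_\Delta\ell/k\rceil$ list entries is among the $k$ largest coordinates. That level has
$$q_{\Delta j}\ge\frac{\varepsilon}{4\Delta}\cdot\frac{k}{Cn_\Delta\ell^2}.$$
Since $\Delta n_\Delta\le3$,
$$\max_jq_{\Delta j}Y_j\ge\frac{\varepsilon}{C\ell^3}\sum_jY_j.\tag{10}$$

To apply this to the hit counts, condition on the history before the epoch. Draw in advance all future contexts, HoBs and scales $\Delta_t$, and imagine that the epoch never ends. The distribution $p$ is fixed, and the bands use only regular rounds. These draws therefore determine every future band, probe and hit, independently of the lists.

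A union bound gives (10) for the hit counts at every possible end time. In particular, it holds at the end of the actual body.

*Conclusion.* Let $Y'_{\Delta j}$ count the hits for which $(\Delta,j)$ was actually drawn. Whether a pair is a hit is determined before the round's draw. As the counts accumulate, $\exp(\frac12q_{\Delta j}Y_{\Delta j}-Y'_{\Delta j})$ is thus a supermartingale. With high probability, Lemma 3.2(c) then gives
$$q_{\Delta j}Y_{\Delta j}\le2Y'_{\Delta j}+2\ell\le C(\ell+\log P_e)/\Delta^2 .$$
By (10) and $\sum_\Delta1/\Delta\le2/\varepsilon$, the right side of (9) is at most $C\ell^3(\ell+\log P_e)/\varepsilon^2$. By Lemma 3.2(a), the first term of (8) sums to at most $4\varepsilon T+Cd\ell^5/\varepsilon^2$. ∎

### EC.2.3 Proof of Lemma 4.3

Run Algorithm 3 for all $T$ rounds, and let $M$ be the number of intervals ever created. The standard bound for projected gradient descent gives, on every path,
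$$\sum_{t\le n}(\mu_t-\lambda)S_t\le\Lambda\bar S\sqrt T\le\Gamma\qquad(n\le T,\ 0\le\lambda\le\Lambda).\tag{11}$$

Let $\bar r_t,\bar s_t$ be the means of $R_t,S_t$ given the history before $x_t$. Put $e_t=D(\lambda_t)-\bar r_t-\lambda_t\bar s_t\ge0$.

The learner is chosen before the auction is drawn. We may therefore give each potential interval its own i.i.d. sequence of $T$ auctions, untouched until that interval is created. Per-round regrets are nonnegative, so using only a prefix cannot increase a learner's regret. Hence
$$\mathbb E\sum_te_t\le\Gamma\,\mathbb EM.\tag{12}$$

Let $\lambda^*$ attain $D^*$. From $\bar r_t+\lambda^*\bar s_t\le D^*\le D(\lambda_t)$ we get
$$(\lambda^*-\lambda_t)\bar s_t\le e_t.\tag{13}$$

Call an interval *near* if its distance from $\lambda^*$ is less than its length, and *far* otherwise. An interval of length $w$ has account at most $w\bar ST/2$, so intervals shorter than $\Lambda/\sqrt T$ never split. At most three intervals per depth are near. Their total number is thus at most some $M_0$ with $1\le M_0\le C\ell$. Every account always stays below $13\Gamma$.

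In a far round, $2|\lambda_t-\mu_t|\le|\mu_t-\lambda^*|$. Moreover, $\mu_t-\lambda^*$ has the sign of $\lambda_t-\lambda^*$ and at most twice its size. So (13) gives $(\lambda^*-\mu_t)\bar s_t\le2e_t$, and
$$2|\lambda_t-\mu_t||\bar s_t|\le(\mu_t-\lambda^*)\bar s_t+4e_t .$$
In a near round, (13) reads
$$0\le(\mu_t-\lambda^*)\bar s_t+(\lambda_t-\mu_t)\bar s_t+e_t.$$
Sum these inequalities, take expectations, and use (11), (12) and the bound on near accounts:
$$2\,\mathbb E\sum_{t\ \rm far}|\lambda_t-\mu_t||\bar s_t|\le\Gamma+4\Gamma\,\mathbb EM+13\Gamma M_0 .$$

Given that an interval is created, the martingale part of its final account has expected absolute value at most $\Lambda\bar S\sqrt T\le\Gamma$. A split requires an account of at least $12\Gamma$. The number $M'$ of far splits therefore satisfies
$$12\,\mathbb EM'\le\tfrac12+3\,\mathbb EM+\tfrac{13}2M_0,$$
so $\mathbb EM'\le\mathbb EM/4+M_0$. Since $M\le1+2(M_0+M')$, we obtain $\mathbb EM\le2+8M_0$.

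Finally, for every $\lambda\in[0,\Lambda]$, (11) and the bound on accounts give
$$\sum_{t\le\tau}(R_t+\lambda S_t)\ge\sum_{t\le\tau}(R_t+\lambda_tS_t)-13\Gamma M-\Gamma .$$
By optional stopping and (12), the sum on the right has mean at least $D^*\mathbb E\tau-\Gamma\,\mathbb EM$. ∎

## EC.3 Main Theorem Proofs

### EC.3.1 Proofs of Theorems 5.1 and 5.2

*Initial experiment.* Under rounded feedback, set $n_0=0$ and use Algorithm 1 as the learner.

Under binary feedback, set $n_0=\lceil d^{1/3}T^{2/3}\rceil$. In the first $n_0$ rounds, bid $1$ or $0$ according to a fair sign $\sigma_t$, and supply $(x_t,2\sigma_ty_t)$ to the forecaster. Let $\widehat v(\cdot)$ be its clipped prediction rule from a uniformly chosen round of this block. By (3), for a fresh $x$,
$$\mathbb E|\widehat v(x)-\theta_*^\top x|\le C\sqrt{d\ell/n_0}\le C\ell\,(d/T)^{1/3}.\tag{14}$$
Condition on the block, replace $v_t$ by $\widehat v(x_t)$ in $R_t$ and $S_t$ below, and use Algorithm 2 as the learner. By (14), the replacement changes both $TD(\lambda)$ and the cumulative Lagrangian by $\widetilde O(\Lambda d^{1/3}T^{2/3})$ in expectation, uniformly in $\lambda\le\Lambda$.

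*Budget constraint.* If $B\le n_0+1$, always bidding zero meets the claimed bounds. Otherwise run Algorithm 3 with
$$R_t=o_t(v_t-b_t),\qquad S_t=\beta-o_tb_t,\qquad\Lambda=1/\beta .$$
The objective $R+\lambda S$ corresponds to the price $\rho=1+\lambda$. Lemma 4.1 or Lemma 4.2 therefore supplies $\Gamma$ of the claimed order.

Let $\tau\le T':=T-n_0$ be the number of paced rounds until the horizon ends or less than one unit of budget remains. Bid zero afterward. If $\tau<T'$, the paced rounds spent at least $B-n_0-1$, so
$$\Lambda\sum_{t\le\tau}S_t\le-(T'-\tau)+(n_0+1)/\beta .$$
In Lemma 4.3 take $\lambda=\Lambda$ when $\tau<T'$, and $\lambda=0$ otherwise. Since $D^*\le D(0)\le1$,
$$\mathbb E\sum_{t\le\tau}R_t\ge T'D^*-(n_0+1)/\beta-C\Gamma\ell .$$
For the true values, weak duality gives $D^*\ge\mathrm{OPT}^{\rm bgt}$. The initial block costs at most $2n_0$. This proves both budget bounds.

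*RoS constraint.* Use $R_t=o_tv_t$ and $S_t=o_t(v_t-\kappa b_t)$, which is observed once $v_t$ is replaced by $\widehat v(x_t)$. Now
$$R_t+\lambda S_t=(1+\lambda)\,o_t(v_t-\rho b_t),\qquad\rho=\frac{\kappa\lambda}{1+\lambda}.$$
Lemma 4.2 gives $\Gamma=\widetilde O(\Lambda d^{1/3}T^{2/3})$.

Let $\bar r$ and $\bar g$ be the algorithm's expected true value and slack, averaged over all $T$ rounds. Lemma 4.3, (14) and weak duality give
$$T(\bar r+\lambda\bar g)\ge T\,\mathrm{OPT}^{\rm ros}-\mathcal E\quad(0\le\lambda\le\Lambda),\qquad\mathcal E=\widetilde O(\Lambda d^{1/3}T^{2/3}).$$
Taking $\lambda=0$ bounds the regret.

The time-averaged law of the bid given the context is a stationary policy with value $\bar r$ and slack $\bar g$. If $\bar g<0$, mix it with the Slater policy, giving the latter weight $|\bar g|/(|\bar g|+\delta_S)$. The mixture is feasible, so $\bar r\le\mathrm{OPT}^{\rm ros}+|\bar g|/\delta_S$. Taking $\lambda=\Lambda\ge2/\delta_S$ gives $T|\bar g|\le2\mathcal E/\Lambda$. ∎

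### EC.3.2 Proof of Theorem 5.3

With $B=T$ the budget never binds, and the benchmark uses the best grid bid in each context. Here $h=1/K\le0.1$.

*Base market.* Define a CDF supported on $[0,0.5]$ by
$$G_0(u)=2u\ \text{ on }[0,0.1],\qquad G_0(u)=\frac{0.1}{0.6-u}\ \text{ on }[0.1,0.5].$$
Its density lies in $[0.4,10]$. We have $G_0(u)(0.6-u)\le0.1$ everywhere, with equality on $[0.1,0.5]$. If $\chi$ is supported in $[0,0.5]$ and is $0.2$-Lipschitz, then $G_0+\chi$ is a CDF with density in $[0.2,11]$ on that interval.

For $\zeta\sim G_0+\chi$ and a shift $s\in[0,h)$, take
$$x=(3/4,\,2s,\,0,\dots,0),\qquad m=s+\zeta,\qquad v_{t,0}=0,\qquad v_{t,1}=0.6+s .$$
Assumptions 1–3 hold with $\theta_*=(0.8,0.5,0,\dots)$ and $\phi_*=(\frac43\mathbb E\zeta,0.5,0,\dots)$. A bid with *threshold* $u=b-s$ earns $(G_0+\chi)(u)(0.6-u)$.

We use $J$ equally likely *types*, with shifts $s=jh/J$ for $0\le j<J$. Their thresholds lie in distinct residue classes modulo $h$ of the lattice $(h/J)\mathbb Z$.

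*A testing bound.* Suppose instances are indexed by one sign per type, and the following hold for every type and every choice of the other signs:

- Flipping the type's sign changes the law of the history by a KL divergence of at most $1/2$.
- In that type, the regrets of any bid under the two signs sum to at least $\alpha$.

By Pinsker's inequality, the two laws of the bid in any round of that type are within total variation $1/2$. Averaging over uniform signs gives regret at least $\alpha T/4$. This is Assouad's argument.

*The term $K^{-1/3}T^{2/3}$.* Assume $h^2T\ge1$, since otherwise this term is at most $\sqrt T$. Put
$$J=\lceil(40h^2T)^{1/3}\rceil,\qquad\Delta=\frac{h}{10J},\qquad\varphi(u)=(1-10|u-0.2|)_+ .$$
At lattice points in the residue class of type $j$, set $\chi(u)=\sigma_j\Delta\varphi(u)$, and interpolate linearly. Then $\chi$ is supported in $[0,0.4]$ and has slope at most $2\Delta J/h=0.2$.

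Flipping $\sigma_j$ changes the reports only in type $j$. It changes each bucket probability by at most $20h\Delta$, and every affected bucket has probability at least $0.2h$. Bounding KL by chi-square, the total divergence is at most
$$\frac TJ\cdot K\cdot\frac{(20h\Delta)^2}{0.2h}=\frac{20h^2T}{J^3}\le\frac12 .$$

The rewards of any bid under the two signs sum to at most $0.2$. Under the plus sign, a threshold within $0.05$ of $0.2$ earns at least $0.1+0.175\Delta$. Under the minus sign, a threshold in $[0.3,0.5]$ earns $0.1$. Hence $\alpha=0.175\Delta$. Since $\Delta\ge(h/T)^{1/3}/50$, the regret is $\Omega(h^{1/3}T^{2/3})$.

*The term $\sqrt{dT}$.* Now use $d-1$ equally likely types $x=(3/4,e_j/2)$, with $m\sim G_0$ and $v_{t,0}=0$. Let $v_{t,1}$ be an independent Bernoulli variable with mean $0.6+\sigma_j\Delta$, where $\Delta=\sqrt{(d-1)/(100T)}$. The vector $\theta_*=(0.8,2\Delta\sigma)$ lies in the unit ball because $T\ge d^2$.

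Flipping a sign gives divergence at most $20\Delta^2T/(d-1)\le1/2$. The two rewards of any bid again sum to at most $0.2$. A bid in $[0.4,0.5]$ earns at least $0.1+\Delta/2$ under the plus sign. A bid in $[0.1,0.2]$ earns at least $0.1-\Delta/4$ under the minus sign. Hence $\alpha=\Delta/4$, and the regret is $\Omega(\sqrt{dT})$.

*Binary feedback.* Return to the shifted types. We choose a width $\eta\in[\frac12T^{-1/3},T^{-1/3}]$, so $\eta\le0.05$, and a set of *sites* for each type.

- If $h\ge T^{-1/3}$, take $J=\lceil hT^{1/3}\rceil$ and $\eta=h/J$. The sites of a type are its thresholds in $[0.2,0.4]$.
- Otherwise take $J=1$ and $\eta=h\lfloor T^{-1/3}/h\rfloor$. The sites are the multiples of $2\eta$ in $[0.2,0.4]$.

In both cases every site is the threshold of a grid bid. Each type has $n\ge2$ sites, with $Jn\ge1/(20\eta)$.

For each type independently, choose a uniform site and place there a tent of height $\Delta=\eta/40$ and half-width $\eta$. Let $\chi$ be the sum of the tents. It is supported in $[0.15,0.45]$ and is $0.2$-Lipschitz. A type's tent vanishes at all thresholds of other types. Each threshold of a type lies strictly inside at most one of that type's possible tents. A bid that misses its type's planted tent has regret at least $0.2\Delta$.

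Fix a type and the tents of all other types. Let $\mathbb P_0$ be the law with this type's tent removed, and $\mathbb P_k$ the law with it at site $k$. Let $N_k$ count the bids of this type inside tent $k$. Win probabilities there lie in $[0.22,0.67]$, so
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le6\Delta^2\,\mathbb E_0N_k,\qquad\sum_k\mathbb E_0N_k\le T/J .$$
Given that a round has this type, Pinsker's and Jensen's inequalities bound the probability of hitting the planted tent, averaged over $k$, by
$$\frac1n+\sqrt{\frac{3\Delta^2T}{Jn}}\le\frac12+\sqrt{\frac{60}{1600}}<0.7 .$$
The average regret is therefore at least $0.06\,\Delta T=\Omega(T^{2/3})$. ∎
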